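# HOW FAR FROM CAUSAL IS THE CAUCHY KERNEL ?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian kernel density estimate on the line never gains a mode as its bandwidth grows. Chaudhuri and Marron conjectured that the same is true for the Cauchy kernel, although that kernel does create modes in regression. We disprove the conjecture and find the order of the worst possible failure. Every sample of size $n$ has at most $Cn\log n$ critical bandwidths for the Cauchy kernel, and for every large $n$ there are samples whose number of modes goes up at $cn\log n$ different bandwidths. The upper bound comes from a sharper inequality involving the Shannon entropy of the empirical distribution. For the Priestley-Chao regression estimate, the largest possible number of degenerate critical points is of order $n^2$, and this order of mode creations occurs with positive responses. All these are worst case counts, which take no account of the heights of the modes.

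## 1 Introduction : Causality and the Cauchy Kernel

Given real observations $X_1,\ldots,X_n$, consider the kernel density estimates

$$\hat f_h(x)=(nh)^{-1}\sum_{j=1}^nK\{(x-X_j)/h\}$$

for all $h>0$ together, and let $N(h)$ be the number of modes of $\hat f_h$. The discontinuities of $N$ are the *critical bandwidths*. We call $h$ a *creation bandwidth* if $N(h+)>N(h-)$. For the Gaussian kernel $N$ is nonincreasing [see Silverman (1981)], a property known in scale space theory as "causality". There are then at most $n-1$ critical bandwidths, and they mark the branchings of the mode tree of Minnotte and Scott (1993).

This paper concerns the Cauchy kernel $K(x)=1/\{\pi(1+x^2)\}$. Minnotte and Scott found no violation of causality for it. Chaudhuri and Marron (2000, Section 2) found one in regression, but none with positive responses, and they conjectured that the kernel is causal for density estimation. We show that the number of creation bandwidths can in fact grow faster than the sample size, with exact order $n\log n$. Their distinction between the two problems survives in a quantitative form, since the corresponding order for regression with positive responses is $n^2$. So the restraint on a density estimate comes from the equality of its weights, and positivity alone does not provide it.

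The closest statistical work is that of Hall, Minnotte and Zhang (2004), who proved nonmonotonicity of $N$ for classes of compactly supported kernels. In computer vision, Cauchy smoothing is called Poisson scale space [see e.g. Felsberg and Sommer (2004), Duits et al. (2004)], and its critical trajectories are known to behave differently from Gaussian ones [see Duits et al. (2005)]. Some failure of causality is also suggested by Ibragimov's (1956) theorem that only log-concave densities preserve unimodality under convolution. For a single bandwidth the counting problem has recently been settled: results of Duan (2026) and Oliveira (2026) imply that $\hat f_h$ has at most $2n-1$ critical points, even with signed weights. That bound does not limit how often modes come and go as $h$ varies. For this question we know of no earlier superlinear example, and of no upper bound better than the quadratic one given by algebraic degree.

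Section 2 gives the upper bound, Section 3 the matching examples, and Section 4 the consequences for regression. All proofs are in Section 5. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Degenerate Critical Points of the Cauchy Scale Space Surface

Let $t_1,\ldots,t_d$ be the distinct data values and $q_1,\ldots,q_d$ their multiplicities. More generally, we allow real weights $q_j\ge1$, and put

$$n=\sum_jq_j,\qquad \hat f_h(x)=(nh)^{-1}\sum_jq_jK\{(x-t_j)/h\},\qquad \mathcal E=\sum_jq_j\log(n/q_j).$$

Thus $\mathcal E/n$ is the Shannon entropy of the empirical distribution. In terms of the rational function

$$G(z)=\sum_jq_j(z-t_j)^{-2},$$

we have

$$\pi n\,\hat f_h'(x)=\operatorname{Im}G(x+ih),\qquad \pi n\,\hat f_h''(x)=\operatorname{Im}G'(x+ih).$$

A point $x+ih$ with $h>0$ at which both vanish is a *degenerate critical point*. All critical points of $\hat f_h$ lie in the convex hull of the data. Hence, by the implicit function theorem, every critical bandwidth is the height of a degenerate critical point [cf. Theorem 2.2 of Chaudhuri and Marron (2000)].

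**Theorem 2.1 :** *For any distinct real $t_1,\ldots,t_d$ and any weights $q_j\ge1$, the number of degenerate critical points is at most $C\mathcal E$. In particular, a Cauchy kernel density estimate based on $n$ observations has at most $Cn\log n$ critical bandwidths in $(0,\infty)$.*

No condition is placed on the spacing or the range of the data.

The proof has a local and a global part. Near a degenerate critical point, the number of such points is $O(k^2+\mu)$, where $\mu$ is a local sample size and $e^{-k}$ measures how flat the surface is. Growth estimates alone cannot bound the number of solutions of two analytic equations [see Cornalba and Shiffman (1972), Buhovsky et al. (2023)]. We use in addition that $\hat f_h$ cannot be flatter than $e^{-C\mu}$, and that extreme flatness at two bandwidths makes $G$ nearly periodic. Globally, flatness is accounted for by zeros of $G'$, and a Green identity bounds a weighted count of these zeros by $\mathcal E$. This last step is similar in spirit to the entropy formulas for critical points of inner functions [see e.g. Ivrii (2018)].

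## 3 Samples That Create Many Modes

The entropy bound is attained, up to a constant, at both ends of its range. The first examples are heavily tied and have bounded entropy.

**Theorem 3.1 :** *There is an $n_0$ such that for every $n\ge n_0$ and every nonempty open interval $H\subset(0,\infty)$, some sample of size $n$ has at most $C\sqrt n$ distinct values, satisfies $\mathcal E\le Cn$, and has at least $cn$ creation bandwidths in $H$.*

Each tie in such a sample can be opened into a very small sample of the same kind. Because the entropy is bounded, a typical observation takes part in a number of rounds of order $\log n$.

**Theorem 3.2 :** *For all sufficiently large $n$, the samples of $n$ distinct points having at least $cn\log n$ creation bandwidths contain a set of positive Lebesgue measure in $\mathbb R^n$.*

In particular, this behavior has positive probability when sampling from any everywhere positive density.

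The construction prescribes, up to a small factor, a Taylor polynomial of $G$ whose degree is of order $\sqrt n$. A harmonic polynomial can have quadratically many horizontal tangencies on its zero set, much as in the valence examples of Wilmshurst (1998). The main difficulty is to achieve this with integer weights. For that we borrow second order rounding from sigma-delta quantization [see e.g. Daubechies and DeVore (2003)], and correct the rounding error by the classical construction of self-inversive polynomials with all zeros on the unit circle.

## 4 Some Consequences for Regression

For distinct design points $X_j$, the Priestley-Chao estimate is $(nh)^{-1}\sum_jY_jK\{(x-X_j)/h\}$.

**Theorem 4.1 :** *Consider the Priestley-Chao estimate with the Cauchy kernel and $n$ distinct design points.*

*(a) If the responses are not all zero, there are at most $72n^2$ degenerate critical points.*

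*(b) If the responses are positive, there are at most $C(\sum_jY_j/\min_jY_j)\log n$ of them.*

*(c) For all sufficiently large $n$, there are design points and positive integer responses giving at least $cn^2$ creation bandwidths.*

So positive responses of comparable size obey the same bound as a density estimate, while very unequal ones can reach the order allowed by algebraic degree.

We have not tried to obtain good constants or a small $n_0$. Our modes arise by perturbing very flat curves, so the examples do not contradict the belief of Chaudhuri and Marron that violations of causality by this kernel are small in size. The typical number of creation bandwidths for a random sample remains open.

## 5 Appendix : The Proofs

We write $\mathbb H$ for the upper half plane, $\mathbb D(z,r)$ for a closed disc, and $dA$ for area. We use the following standard consequence of Jensen's formula, Harnack's inequality and Cartan's lemma [see e.g. Levin (1996), Lecture 11].

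**(F)** *Fix $0<r<R$ and $0<r_1<r_2<R$. Let $f$ be holomorphic with $|f|\le1$ on $\mathbb D(0,R)$, and let $\sup_{\mathbb D(0,r)}|f|\ge e^{-m}$, where $m\ge1$. Then $f$ has at most $Cm$ zeros in $\mathbb D(0,r_2)$, the integral of $\log(1/|f|)$ over that disc is at most $Cm$, and $|f|\ge e^{-Cm}$ on some circle $|z|=r'$ with $r_1<r'<r_2$. Here $C$ depends only on the four radii.*

**Proof of Theorem 2.1 :** If $d=1$ there are no degenerate critical points, so let $d\ge2$. By concavity, $q\log(n/q)\ge\frac12\log n$ for $1\le q\le n/2$. Therefore

$$(d-1)\log n\le2\mathcal E.\tag{1}$$

For $z=x+iy\in\mathbb H$ write $z-t_j=r_je^{i\theta_j}$ with $0<\theta_j<\pi$. Put $a_j=q_j\sin^3\theta_j$, $a=\sum_ja_j$, $p_j=a_j/a$, and

$$\mu(z)=\sum_jq_j\sin^4\theta_j\le a,\qquad \mathcal A(z)=a\sum_{j,l}p_jp_l|\theta_j-\theta_l|.$$

Then

$$y^2\operatorname{Im}G=-2\sum_ja_j\cos\theta_j,\qquad y^3G'=-2\sum_ja_je^{-3i\theta_j}.\tag{2}$$

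Let $\mathcal Z$ be the zeros of $G'$ in $\mathbb H$, listed with multiplicity. There are at most $3(d-1)$ of them. Define

$$T(z,\zeta)=\frac{\operatorname{Im}z\,\operatorname{Im}\zeta}{|z-\bar\zeta|^2},\qquad\beta(z)=\sum_{\zeta\in\mathcal Z}T(z,\zeta).$$

The functions $y$, $a_j$, $T(\cdot,\zeta)$ and $|\theta_j-\theta_l|$ change by bounded factors over bounded hyperbolic distances. For the last one this is Harnack's inequality, since $\theta_j-\theta_l$ is harmonic and of constant sign. The same therefore holds for $\mathcal A$ and $\beta$.

The quantities $\mu,\mathcal A,\beta$ are invariant when an increasing affine map is applied to both the data and $z$. By *centering at $z$* we mean applying the map that sends $z$ to $i$, and we then write $\mu$ for $\mu(i)=\sum_jq_j(1+t_j^2)^{-2}$. If $\operatorname{Im}G'(z)=0$, then (2) forces some $\theta_j$ into $[\pi/3,2\pi/3]$. After centering at such a point,

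$$\min_j|t_j|\le1,\qquad\mu\ge\tfrac14,\qquad\#\{j:|t_j|\le R\}\le\sum_{|t_j|\le R}q_j\le(1+R^2)^2\mu.\tag{3}$$

We now prove five lemmas.

**Lemma 5.1 :** *We have $\int_{\mathbb H}\mathcal A\,y^{-2}dA\le C\mathcal E$ and $\sum_{\zeta\in\mathcal Z}\mu(\zeta)\le C\mathcal E$.*

*Proof.* By symmetry, $\mathcal A\le2\sum_ja_j\sum_{l:\,r_l\ge r_j}p_l|\theta_j-\theta_l|$. Fix $j$, and put $r=r_j$ and $d_l=|t_l-t_j|$. Always $r_l\le r+d_l$. If $r_l\ge r$, then also $r+d_l\le3r_l$ and $|\theta_j-\theta_l|\le\pi d_l/r_l$. So the inner sum is at most

$$C\,\frac{\sum_lq_ld_l(r+d_l)^{-4}}{\sum_lq_l(r+d_l)^{-3}}=\frac C3\,r\frac{d}{dr}\log\sum_lq_l\Big(\frac r{r+d_l}\Big)^3.$$

The last sum increases from $q_j$ to $n$ as $r$ runs from $0$ to $\infty$. In polar coordinates about $t_j$ we have $a_jy^{-2}dA=q_j\sin\theta_j\,d\theta_j\,dr/r$. The $j$-th term thus integrates to at most $Cq_j\log(n/q_j)$, which gives the first inequality.

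Next let $\Lambda=2\sum_jq_jr_j^{-3}$ and $\psi=\log(\Lambda/|G'|)\ge0$. Regard these and $\mu=\sum_jq_jy^4r_j^{-4}$ as functions on $\mathbb C\setminus\{t_1,\ldots,t_d\}$, even in $y$. Apply Green's identity to $\mu$ and $\psi$ on a large disc with small discs about the $t_j$ removed.

The function $\mu$ is bounded. Near $t_j$ we have $\psi=O(r_j^3)$, $|\nabla\psi|=O(r_j^2)$ and $|\nabla\mu|=O(1/r_j)$. At infinity, $\psi$ and $|\nabla\mu|$ are $O(1/|z|)$ and $|\nabla\psi|=O(|z|^{-2})$. So the boundary terms vanish in the limit. Since $\mu=0$ at the real zeros of $G'$, we obtain

$$2\pi\sum_{\zeta\in\mathcal Z}\mu(\zeta)=\int_{\mathbb H}(\mu\,\Delta\log\Lambda-\psi\,\Delta\mu)\,dA.$$

Differentiation gives

$$\Delta\log\Lambda=\frac92\sum_{j,l}p_jp_l\Big|\frac1{z-t_j}-\frac1{z-t_l}\Big|^2,\qquad\Delta\mu=2y\operatorname{Im}G'.$$

As $y/(z-t_j)=e^{-i\theta_j}\sin\theta_j$ is Lipschitz in $\theta_j$, we get $\mu\,\Delta\log\Lambda\le C\mathcal A/y^2$. Also $|\psi\,\Delta\mu|\le2y(\Lambda-|G'|)$, and

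$$1-\frac{|G'|}\Lambda\le1-\frac{|G'|^2}{\Lambda^2}=\sum_{j,l}p_jp_l\{1-\cos3(\theta_j-\theta_l)\}\le\frac{3\mathcal A}a.$$

Since $\Lambda=2a/y^3$, this gives $|\psi\,\Delta\mu|\le C\mathcal A/y^2$. The second inequality now follows from the first. □

After centering, set $J=[19/20,21/20]$ and, for complex $x$ and $h$,

$$\Phi(x,h)=\{G(x+ih)-G(x-ih)\}/\mu.$$

For real $x$ and $h$, this equals $2i\operatorname{Im}G(x+ih)/\mu$.

**Lemma 5.2 :** *If (3) holds, then $\sup_{|x|\le1/5}|\Phi(x,h)-\Phi(0,h)|\ge e^{-C\mu}$ for every $h\in J$.*

*Proof.* We have

$$\mu\Phi(x,h)=-4ih\sum_j\frac{q_j(x-t_j)}{\{(x-t_j)^2+h^2\}^2}.$$

Put $P(x)=\prod_{|t_j|\le10}\{(x-t_j)^2+h^2\}^2$, a product of $m\le C\mu$ factors, and $f(x)=P(x)\{\Phi(x,h)-\Phi(0,h)\}$. On $|x|\le5$, a summand with $|t_j|>10$ has derivative $O(q_jt_j^{-4})$, and the poles of the other summands are cancelled by $P$. By (3), $f$ is holomorphic on this disc and $|P|,|f|\le e^{C\mu}$ there.

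By Chebyshev's bound for monic polynomials, some $t\in[-1,1]$ satisfies $\prod_{|t_j|\le10}|t-t_j|\ge2^{-m}$. Then $|P(t+ih)|\ge4^{-m}$. Moreover $\Phi(0,h)$ is purely imaginary, while

$$-\mu\operatorname{Re}\Phi(t+ih,h)\ge\sum_jq_j\Big\{\frac1{(t-t_j)^2}-\frac1{(t-t_j)^2+4h^2}\Big\}\ge c,$$

because some $|t_j|\le1$ and $q_j\ge1$. So $|f(t+ih)|\ge e^{-C\mu}$. By (F), $\sup_{|x|\le1/5}|f|\ge e^{-C\mu}$. Dividing by $P$ proves the lemma. □

Suppose now that we have centered at a degenerate critical point, and put $g=G'/\mu$. Since $\cos3\theta=\cos\theta\,(1-4\sin^2\theta)$, (2) gives $G'(i)=8\sum_jq_j\sin^5\theta_j\cos\theta_j$, so $|g(i)|\le4$. The inequality $|t_j-i|\le|t_j-z|(1+|z-i|/y)$ shows that $|g'(z)|\le C|z+i|^4$ for $y\ge1/8$. Hence

$$|g(z)|\le C|z+i|^5\qquad(y\ge1/8).\tag{4}$$

Let $s$ and $S$ be the suprema of $|g|$ on $\mathbb D(i,1/2)$ and $\mathbb D(i,3/4)$. By (4), $S\le C_0$ for an absolute constant $C_0\ge1$. Define

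$$\nu=1+\log(S/s),\qquad k=1+\log(C_0/s).$$

Then $1\le\nu\le k$ and $s\ge e^{-k}$. We write $k(z)$ for the value obtained by centering at $z$.

**Lemma 5.3 :** *For $\zeta\in\mathcal Z$ we have $\beta(\zeta)\le C\{\mu(\zeta)+\log n\}$. At a degenerate critical point $z$ we have $k(z)^2\le C\{\beta(z)^2+\mu(z)\}$.*

*Proof.* In each case center at the point concerned, so that (3) holds. Let $\Theta$ be the Poisson integral of the values of $\log|G'|$ on the real line. The Poisson-Jensen formula for the rational function $G'$ reads

$$\log|G'(z)|=\Theta(z)-\sum_{\zeta\in\mathcal Z}\log\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|.\tag{5}$$

Each summand equals $-\frac12\log\{1-4T(z,\zeta)\}$. It is at least $2T(z,\zeta)$, and its mean over $z\in\mathbb D(i,1/2)$ is at most $CT(i,\zeta)$.

Lemma 5.2 with $h=1$ provides $z_1\in\mathbb D(i,1/5)$ with $|G'(z_1)|\ge e^{-C\mu}$. On the real line $|G'(t)|^{1/6}\le2\sum_jq_j|t-t_j|^{-1/2}$, so Jensen's inequality gives $\Theta(z_1)\le6\log(Cn)$. By (5), $\beta(i)\le C\beta(z_1)\le C(\mu+\log n)$. This is the first assertion.

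For the second, consider a real interval $[l,l+1]$ with $l$ an integer. By (3), it contains at most $C\mu(2+|l|)^4$ poles, and between them $G''\ge6(2+|l|)^{-4}$. So the part of the interval where $|G'|\le\epsilon$ has length at most $C\mu(2+|l|)^8\epsilon$. It follows that

$$\int_l^{l+1}\log^+(1/|G'(t)|)\,dt\le C\log\{(2+\mu)(2+|l|)\},$$

and hence $\Theta(i)\ge-C\log(2+\mu)$. Averaging (5) over $\mathbb D(i,1/2)$ gives $\log(\mu s)\ge-C\log(2+\mu)-C\beta(i)$. Thus $k\le C\{\beta(i)+\log(2+\mu)\}$, which suffices because $\mu\ge1/4$. □

In the next two lemmas we have centered at a degenerate critical point. For $h\in J$ put $M(h)=\sup_{|x|\le1/4}|\Phi(x,h)|$.

**Lemma 5.4 :** *There is an $L\ge\max(10,\nu)$ with $\nu L\le C(k^2+\mu)$ such that the set $J_0=\{h\in J:M(h)<e^{-2L}\}$ is empty or has diameter at most $e^{-L}$.*

*Proof.* Put $\rho=2k/\nu\in[2,2k]$, and try $L=C_1\rho k$, where $C_1\ge10$ is a large absolute constant. Then $\nu L=2C_1k^2$. We show that if this choice fails, then $\nu\le C$. In that case Lemma 5.2 allows us to take instead $L=\max(10,\nu,C\mu)$, with $J_0$ empty.

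Suppose then that $h,h'\in J_0$ and $h'-h>e^{-L}$. Put $\tau=2i(h'-h)$, so that $|\tau|\le1/5$, and let

$$E(z)=\frac{G(z+\tau)-G(z)}{\mu\tau}=\frac{\Phi(z-2ih+ih',h')-\Phi(z-ih,h)}\tau.$$

The second expression gives $|E|\le e^{-L}$ on $\mathbb D(i,1/10)$. The first, with (4), gives $|E(z)|\le C|z+i|^5$ for $y\ge1/8$.

In the half plane $y>1/8$, the harmonic measure of $\mathbb D(i,1/10)$ at $z$ is at least $c(y-1/8)/|z+i|^2$, by comparison with the Green function. Applying the two constants theorem to $E(z)/(z+i)^5$, we get

$$|E|\le C\rho^5e^{-cL/\rho}\qquad\text{on }\{1/5\le y\le10\rho,\ |x|\le10y\}.$$

By Cauchy's estimate, a bound of the same form holds for $E'$ on the convex set $\Omega=\{1/4\le y\le9\rho,\ |x|\le3y\}$, which contains $\mathbb D(i,3/4)$. If $z,z'\in\Omega$ differ by an integer multiple of $\tau$, telescoping gives

$$|g(z)-g(z')|\le C\rho^6e^{-cC_1k}\le e^{-k}\le s,$$

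provided $C_1$ is large enough. So the subharmonic function $u=\log^+(|g|/s)$ differs by at most $\log2$ at any two such points.

Since $u=0$ on $\mathbb D(i,1/2)$, we have $u\le\log2$ on the part of the imaginary axis in $\Omega$. By (4), $u\le Q:=k+5\log\rho+C$ on $\Omega$. On the rectangle $[0,\rho]\times[\rho,9\rho]$ let $v=u-\log2-Qx/\rho$, and let $V$ be the maximum of $v^+$. As $v\le0$ on the vertical sides, the maximum principle gives

$$v\le V\,\frac{(y-5\rho)^2+\rho^2-x^2}{16\rho^2}.$$

Thus $v\le V/8$ where $|y-5\rho|\le\rho$. Every point of the rectangle can be moved into this band by a multiple of $\tau$. Hence $V\le V/8+\log2$, and so $V\le1$.

The same argument applies for $x\le0$. Moving back by multiples of $\tau$, we get $u\le3+Q/\rho$ on $\mathbb D(i,3/4)$. Therefore $\nu\le4+Q/\rho\le\nu/2+C$, as required. □

**Lemma 5.5 :** *At most $C(k^2+\mu)$ degenerate critical points $x+ih$ satisfy $|x|\le1/20$, $h\in J$ and $G'(x+ih)\ne0$.*

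*Proof.* Let $x$ and $h$ be complex, and put $z=x+ih$, $w=x-ih$. Then

$$\Phi_x=g(z)-g(w),\qquad\Phi_h=i\{g(z)+g(w)\}.$$

Since $\Phi(0,1)=0$, the function $\Phi$ and these derivatives are bounded by $C$ for $|x|+|h-1|\le3/4$.

*Step 1: the curve.* Let $\Sigma$ be the normalization of the analytic curve $\{\Phi=0\}$ in the bidisc $|x|<1/4$, $|h-1|<1/4$, omitting the components on which $x$ is constant. It is a Riemann surface, mapped properly into the bidisc and injectively off a discrete set. The function $h$ is constant on no component, because $\Phi(\cdot,h)$ has poles and so is not identically zero. The same is true of $z$ and $w$, because $G(z)=G(w)$ on $\Sigma$.

Thus $\sigma=dh/dx$ is meromorphic on $\Sigma$ with isolated zeros. At each point to be counted, $\Phi=\Phi_x=0\ne\Phi_h$, so that point is a zero of $\sigma$.

Let $dA_x,dA_h,dA_z,dA_w$ be the pullbacks of area to $\Sigma$ by the four functions. They satisfy $dA_z+dA_w=2(dA_x+dA_h)$. If $G$ takes the value $\lambda$ in $\mathbb D(i,1/2)$, then $|G-\lambda|\le2\mu S$ on $\mathbb D(i,3/4)$, while Cauchy's estimate gives $\sup_{\mathbb D(i,5/8)}|G-\lambda|\ge\mu s/8$. By (F), $G$ takes each value at most $C\nu$ times in $\mathbb D(i,1/2)$, and by symmetry in $\mathbb D(-i,1/2)$. Consequently, for $\varphi\ge0$,

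$$\int_\Sigma\varphi(z)\,dA_z\le C\nu\int_{\mathbb D(i,1/2)}\varphi\,dA,\tag{6}$$

and likewise for $w$. In particular $\int_\Sigma(dA_x+dA_h)\le C\nu$.

*Step 2: points of small nonzero slope.* For $0\le\alpha<\infty$, let $\kappa_\alpha$ be the counting measure of the solutions of $\sigma=\lambda$, with multiplicity, averaged over the circle $|\lambda|=e^{-\alpha}$. Let $\kappa_\infty$ count the zeros of $\sigma$. Put $U_\alpha=\log^+(e^{-\alpha}/|\sigma|)$ and $U_\infty=0$.

Since $U_\alpha$ is the average of $\log|1-\lambda/\sigma|$, we have $\Delta U_\alpha=2\pi(\kappa_\alpha-\kappa_\infty)$, where Laplacians on $\Sigma$ are regarded as measures. So for smooth compactly supported $\chi$ and $\alpha\le\alpha'\le\infty$,

$$2\pi\Big|\int\chi\,d\kappa_{\alpha'}-\int\chi\,d\kappa_\alpha\Big|\le\int\min(\alpha'-\alpha,U_\alpha)\,|\Delta\chi|.\tag{7}$$

We also note that

$$U_\alpha\,dA_h=U_\alpha|\sigma|^2dA_x\le e^{-2\alpha}dA_x.\tag{8}$$

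Let $\chi_0\ge0$ be a fixed smooth function with compact support in the bidisc, equal to 1 on $\mathcal B=\{|x|\le1/5,\ |h-1|\le1/5\}$. On $\Sigma$ we have $|\Delta\chi_0|\le C(dA_z+dA_w)$. The function $W=\max(|\Phi_x|,|\Phi_h|)$ satisfies $\max(|g(z)|,|g(w)|)\le W\le2S$. Further, $\log W$ is the average over $|\lambda|=1$ of $\log|\Phi_x+\lambda\Phi_h|$, and $\Phi_x+\lambda\Phi_h=(\lambda-\sigma)\Phi_h$ on $\Sigma$. Hence $2\pi\kappa_0\le\Delta\log W$. By (6) and (F),

$$\int\chi_0\,d\kappa_0\le C\int_\Sigma\log\frac{2S}W\,(dA_z+dA_w)\le C\nu\int_{\mathbb D(i,1/2)}\log\frac{2S}{|g|}\,dA\le C\nu^2.$$

Together with (7), this gives

$$\kappa_\alpha(\mathcal B)\le C(\nu^2+\alpha\nu)\qquad(0\le\alpha<\infty).\tag{9}$$

*Step 3: from small slope to zero slope.* We claim that there is an absolute constant $C_2\ge10$ with the following property. If $M(h)\ge e^{-m}$ on a set $J'\subset J$, where $m\ge1$, and if $C_2m\le\alpha<\infty$, then

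$$\kappa_\infty\{|x|\le\tfrac1{20},\ h\in J'\}\le\kappa_\alpha\{|x|\le\tfrac1{10},\ \operatorname{dist}(h,J')\le2e^{-\alpha}\}+C\nu.\tag{10}$$

Put $\delta=e^{-\alpha}$ and choose a maximal $\delta$-separated set $\{h_l\}$ in $J'$. By (F), applied on $|x|\le1/2$, there are radii $\rho_l\in(1/20,1/10)$ such that $|\Phi(x,h_l)|\ge e^{-Cm}$ on $|x|=\rho_l$. If $C_2$ is large, $\Phi$ therefore has no zero with $|x|=\rho_l$ and $|h-h_l|\le3\delta$.

Choose smooth functions $\chi_l(h)\ge0$ supported in $|h-h_l|\le2\delta$, with sum at most 1 everywhere and equal to 1 on $J'$, and with $\sum_l|\Delta\chi_l|\le C\delta^{-2}$. Since the curve avoids the sets just described, the function

$$\chi=\sum_l\chi_l(h)\,1\{|x|<\rho_l\}$$

is smooth and compactly supported on $\Sigma$, and $|\Delta\chi|\le C\delta^{-2}dA_h$. Now (10) follows from (7) with $\alpha'=\infty$, together with (8) and (6).

*Step 4: the count.* Take $L$ and $J_0$ from Lemma 5.4, and put $\alpha=2C_2L$. By (9) and (10), the points with $h\in J\setminus J_0$ number at most $C\nu L$.

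If $J_0$ is nonempty, choose $h^*\in J$ at distance $2e^{-L}$ from one of its points. Then $h^*\notin J_0$, and $J_0$ lies within $3e^{-L}$ of $h^*$. Let $\Sigma^*$ be the part of $\Sigma$ where $|x|\le1/5$ and $|h-h^*|\le6e^{-L}$. For fixed $x$, Jensen's formula on $|h-h^*|\le1/5$ bounds the number of zeros of $\Phi(x,\cdot)$ within $6e^{-L}$ of $h^*$ by $(2/L)\log\{C/|\Phi(x,h^*)|\}$. Integrating in $x$, and using (F) and $M(h^*)\ge e^{-2L}$, we find

$$\int_{\Sigma^*}dA_x\le C.$$

By Lemma 5.2, (10) applies to $J_0$ with $\alpha'=\alpha+C\mu$ in place of $\alpha$. Take a product cutoff $0\le\chi\le1$ supported in $\Sigma^*$ and equal to 1 where $|x|\le1/10$ and $|h-h^*|\le5e^{-L}$, with $|\Delta\chi|\le C(dA_x+e^{2L}dA_h)$. By (7)–(10), the number of points with $h\in J_0$ is at most

$$C\nu+\kappa_\alpha(\mathcal B)+C\mu\int_{\Sigma^*}dA_x+Ce^{2L}\int_\Sigma U_\alpha\,dA_h\le C(\nu L+\mu).$$

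Since $\nu L\le C(k^2+\mu)$, the lemma follows. □

We can now finish the proof of the theorem. Fix $\epsilon>0$ so small that the hyperbolic $\epsilon$-ball about $i$ lies in the square of Lemma 5.5. Let $\mathcal P$ be a maximal hyperbolically $\epsilon$-separated set of degenerate critical points. By Lemmas 5.3 and 5.5, the total number of degenerate critical points is at most

$$3(d-1)+C\sum_{z\in\mathcal P}\{\mu(z)+\beta(z)^2\}.\tag{11}$$

At a degenerate critical point, (2) gives $\sum_lp_l\cos\theta_l=\sum_lp_l\sin3\theta_l=0$. So for every $j$,

$$c\le|\cos\theta_j|+|\sin3\theta_j|\le4\sum_lp_l|\theta_j-\theta_l|,$$

and hence $\mathcal A\ge c\mu$. Integrating over the disjoint $\epsilon/2$-balls about the points of $\mathcal P$ and using Lemma 5.1, we get $\sum_{\mathcal P}\mu(z)\le C\mathcal E$.

The kernel $T$ is positive semidefinite, because $i/(z-\bar\zeta)=\int_0^\infty e^{itz}\,\overline{e^{it\zeta}}\,dt$ and its conjugate are so. Write $T(z,\zeta)=\langle e_z,e_\zeta\rangle$ for vectors in a Hilbert space. By separation,

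$$\sum_{z'\in\mathcal P}T(z,z')(\operatorname{Im}z')^{1/2}\le C\int_{\mathbb H}T(z,z')(\operatorname{Im}z')^{-3/2}dA(z')=C\pi^2(\operatorname{Im}z)^{1/2}.$$

Schur's test shows that the Gram matrix of $\{e_z:z\in\mathcal P\}$ has norm at most $C$. Since $\beta(z)=\langle e_z,\sum_{\mathcal Z}e_\zeta\rangle$, it follows that

$$\sum_{z\in\mathcal P}\beta(z)^2\le C\Big\|\sum_{\zeta\in\mathcal Z}e_\zeta\Big\|^2=C\sum_{\zeta\in\mathcal Z}\beta(\zeta)\le C\sum_{\zeta\in\mathcal Z}\{\mu(\zeta)+\log n\}\le C\mathcal E.$$

Here we used Lemma 5.3, Lemma 5.1 and (1). So (11) is at most $C\mathcal E$. Finally, $\mathcal E\le n\log n$. □

**Proof of Theorem 3.1 :** The auxiliary notation of the preceding proof is no longer in force. Put $u=\operatorname{Im}G$. Call a closed rectangle in $\mathbb H$, with sides parallel to the axes, a *trap* if $u<0$ on its bottom and vertical sides and $u>0$ at the midpoint of its top. A trap remains a trap when the data are slightly moved. Families of traps are always required to have disjoint interiors.

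*Step 1: traps give creation bandwidths.* Let $x_0+ih_0$ be a lowest point of $\{u\ge0\}$ in a trap. It is an interior point, $u<0$ in the trap below height $h_0$, and $u\le0$ at height $h_0$. So it is a degenerate critical point, and Hopf's boundary lemma gives $\partial u/\partial h>0$ there.

For small $\delta>0$ we have $u(x_0\pm\delta+ih_0)<0$, since $\hat f_{h_0}$ has finitely many critical points. Thus $\hat f_h$ has no mode in $(x_0-\delta,x_0+\delta)$ for $h$ just below $h_0$, and has at least one for $h$ just above. If no other degenerate critical point has height $h_0$, the number of modes outside this interval is locally constant, and $h_0$ is a creation bandwidth.

For fixed positive weights and $d\ge17$, almost every $(t_1,\ldots,t_d)$ gives no two degenerate critical points of equal height. To see this, consider the map

$$(t_1,\ldots,t_d,x_1,x_2,h)\mapsto\big(\hat f_h'(x_1),\hat f_h''(x_1),\hat f_h'(x_2),\hat f_h''(x_2)\big)$$

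for distinct $t_j$ and $x_1\ne x_2$. With $K_h=h^{-1}K(\cdot/h)$, its derivative in $t_j$ is $-q_j/n$ times the value at $t=t_j$ of

$$\big(K_h''(x_1-t),K_h'''(x_1-t),K_h''(x_2-t),K_h'''(x_2-t)\big).$$

These four rational functions of $t$ are linearly independent, as their poles show. They vanish at infinity and have a common denominator of degree 16, so no nontrivial combination vanishes at every $t_j$. The map is therefore a submersion. Its zero set has dimension $d-1$ and projects to a null set in $\mathbb R^d$.

It thus suffices to construct a sample with $cn$ traps, and then to move its distinct values slightly.

*Step 2: passage to the circle.* Put $\omega(t)=(t+i)/(t-i)$ and $b(z)=(z-i)/(z+i)$. We temporarily allow observations at $t=\infty$, that is $\omega=1$. They contribute zero to $G$, and $G$ depends continuously on the points $\omega$, locally uniformly in $\mathbb H$. From

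$$\frac1{t-z}=\frac t{1+t^2}+\frac i{1+t^2}\cdot\frac{1+\omega b}{1-\omega b},\qquad\frac1{1+t^2}=\frac{2-\omega-\bar\omega}4,$$

we obtain

$$G(z)=-\frac i2\,\frac d{dz}\sum_{l\ge1}(p_{l+1}-2p_l+p_{l-1})\,b(z)^l,\qquad p_l=\sum_{j=1}^n\omega(X_j)^l.\tag{12}$$

Let $M$ be a large integer, and let $B\ge3$ be an absolute integer to be fixed in Step 3. Assume for now that $n=(B+3)M^2$. For $1\le j\le M$ put

$$\xi_j=e^{i\pi(2j-1)/M},\qquad w_j=\frac{B+3}{\sin^2\{\pi(2j-1)/(2M)\}}.$$

The identity $\sum_{j=0}^{M-1}\csc^2(x+\pi j/M)=M^2\csc^2Mx$ gives $\sum_jw_j=n$. Since $w_j(2-\xi_j-\bar\xi_j)$ does not depend on $j$, the sums $p_l^0=\sum_jw_j\xi_j^l$ satisfy

$$p^0_{l+1}-2p^0_l+p^0_{l-1}=0\qquad(1\le l\le M-1).\tag{13}$$

*Step 3: integer weights.* Let $\nabla^2$ be the cyclic second difference in $j$. The mean of the $w_j$ is the integer $(B+3)M$, so $w_j=(B+3)M+\nabla^2W_j$ for some real $W_j$. Let $v_j\in[0,1)$ be the fractional part of $W_j$, and put

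$$q_j=w_j-B-\nabla^2v_j.$$

These are integers with $1\le q_j\le w_j$ and $\sum_jq_j=n-BM$. Place $q_j$ observations at $\xi_j$.

We claim that, for any complex $\epsilon_1,\ldots,\epsilon_{M-1}$ with $\sum_l|\epsilon_l|\le1$, the remaining $BM$ observations can be placed on the unit circle so that

$$p_l=p_l^0+\epsilon_l\qquad(1\le l\le M-1).\tag{14}$$

Note that $p_0=p_0^0=n$ automatically. The power sums of the remaining observations have to be

$$s_l=\sum_j(w_j-q_j)\xi_j^l+\epsilon_l=-4\sin^2(\pi l/M)\sum_jv_j\xi_j^l+\epsilon_l.$$

Let $\gamma(t)=4\sin^2(\pi t)/t$ on $(0,1)$ and $\gamma=0$ elsewhere, and put $\Gamma(\zeta)=M^{-1}\sum_l\gamma(l/M)\zeta^l$. Then

$$\varphi(\zeta):=-\sum_{l=1}^{M-1}\frac{s_l}l\zeta^l=\sum_jv_j\Gamma(\xi_j\zeta)-\sum_{l=1}^{M-1}\frac{\epsilon_l}l\zeta^l.$$

The function $\gamma$ is continuous and $\gamma'$ has bounded variation. Two summations by parts give $|\Gamma(\zeta)|\le C\min(1,M^{-2}|1-\zeta|^{-2})$ for $|\zeta|=1$. As the $\xi_j$ are equally spaced, $|\varphi|\le A$ on the closed unit disc, where $A$ is an absolute constant not depending on $B$.

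Choose an integer $R\ge1$ with $4\sum_{r>R}A^r/r!<e^{-A}$, and fix $B=2R+1$. The de la Vallée Poussin mean of order $RM$ preserves coefficients up to degree $RM$, produces a polynomial of degree less than $2RM$, and has norm at most 3 in the supremum norm. Let $P$ be this mean of $e^\varphi$. Comparison with the polynomial $\sum_{r\le R}\varphi^r/r!$ gives $|P-e^\varphi|<e^{-A}$ on the closed disc. So $P$ has no zeros there, and $P\equiv e^\varphi\pmod{\zeta^M}$.

The polynomial $P^*(\zeta)=\zeta^{BM}\overline{P(1/\bar\zeta)}$ is divisible by $\zeta^M$, and $|P^*|=|P|$ on the circle. Hence $|P^*/P|<1$ in the open disc. Therefore $P+P^*$ has no zeros inside the circle and, being self-inversive, none outside. Its degree is $BM$ and its constant term is 1, so

$$P+P^*=\prod_{r=1}^{BM}(1-\omega_r\zeta),\qquad|\omega_r|=1.$$

Taking logarithms modulo $\zeta^M$ gives $\sum_r\omega_r^l=s_l$ for $1\le l\le M-1$. This proves (14).

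By (13) and (14), the first $M-2$ coefficients in (12) can be any sufficiently small complex numbers. Since $b(i)=0\ne b'(i)$, *the Taylor polynomial of $G$ at $i$ of degree $m=M-3$ can be any polynomial of degree at most $m$ with sufficiently small coefficients.*

*Step 4: a polynomial with many traps.* Let $\Psi(z)=e^z+e^{(1+i)z}$, so that

$$\operatorname{Im}\Psi=e^x\sin y+e^{x-y}\sin(x+y).$$

Put $\lambda=\lfloor m/110\rfloor$. For $1\le l<j\le\lambda$ consider the rectangle

$$[2\pi j-\pi/2,\ 2\pi j+3\pi/2]\times[2\pi l-\pi/4,\ 2\pi l].$$

On it $x>y>5$ and $|z|\le13\lambda$. On its vertical sides, $\sin y\le0$ and $\sin(x+y)=-\cos y\le-1/\sqrt2$. On its bottom, $\sin y=-1/\sqrt2$. So $\operatorname{Im}\Psi\le-0.7$ on these three sides, while $\operatorname{Im}\Psi\ge1$ at the midpoint of the top.

Let $\Psi_m$ be the Taylor polynomial of $\Psi$ at 0 of degree $m$. For $|z|\le13\lambda$,

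$$|\Psi-\Psi_m|\le2\sum_{r>m}(19e\lambda/r)^r\le2^{1-m}<1/2.$$

Hence $\operatorname{Im}\Psi_m$ has the sign pattern of a trap on all $\binom\lambda2$ rectangles.

Fix a small $\eta>0$. By Step 3, for every $r\in(0,1]$ there is a sample for which the Taylor polynomial of $G$ at $i$ is $\eta r^m\Psi_m\{(z-i)/r\}$. Every sample of size $n$ has $|G|\le4n$ on $\mathbb D(i,1/2)$, so the Taylor remainders are uniformly controlled. Thus

$$G(i+rz)/(\eta r^m)\longrightarrow\Psi_m(z)$$

locally uniformly as $r\to0$. For small $r$ the sample has $\binom\lambda2\ge cn$ traps, all as close to $i$ as we wish. Rescaling the data puts their heights in $H$.

*Step 5: general $n$ and the entropy.* Take the largest $M$ with $(B+3)M^2\le n$, and add the $O(\sqrt n)$ missing observations at infinity. Move the $M$ tied blocks and the $O(\sqrt n)$ single observations slightly along the circle, to distinct points other than 1. The traps persist, and $17\le d\le C\sqrt n$ for large $n$.

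For $j\le(M+1)/2$, both $q_j$ and $q_{M+1-j}$ are at most $n/(2j-1)^2$. Since $q\log(n/q)\le3n(q/n)^{2/3}$,

$$\mathcal E\le6n\sum_{j\ge1}(2j-1)^{-4/3}+C\sqrt n\log n\le Cn.$$

Step 1 completes the proof. □

**Proof of Theorem 3.2 :** Let $\mathcal T(n)$ be the largest size of a family of traps for a sample of size $n$. It is finite by Theorem 2.1. For $n\ge n_0$, take the sample just constructed, with at least $c_1n$ traps and $\mathcal E\le C_3n$. Denote all its distinct values by $t_j$ and their multiplicities by $q_j<n$.

For each $j$ choose a sample $X^{(j)}$ of size $q_j$ with $\mathcal T(q_j)$ traps, and let $G_j$ be its rational function. Replace the tie at $t_j$ by the points $t_j+\epsilon X^{(j)}$, and let $G^\epsilon$ belong to the resulting sample. As $\epsilon\to0$,

$$G^\epsilon(z)\to G(z),\qquad\epsilon^2G^\epsilon(t_j+\epsilon z)\to G_j(z),$$

locally uniformly in $\mathbb H$. For small $\epsilon$, the original traps and the shrunken traps of all the $X^{(j)}$ are therefore traps of the new sample, with disjoint interiors. Hence

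$$\mathcal T(n)\ge c_1n+\sum_j\mathcal T(q_j).$$

We deduce by induction that $\mathcal T(n)\ge(c_1/C_3)\,n\log(n/n_0)$. This is trivial for $n\le n_0$, and the inductive step follows from

$$\sum_jq_j\log(q_j/n_0)=n\log(n/n_0)-\mathcal E\ge n\log(n/n_0)-C_3n.$$

These traps persist on an open set of samples in $\mathbb R^n$. By Step 1 of the preceding proof, applied with unit weights, almost every sample in that set has at least as many creation bandwidths. □

**Proof of Theorem 4.1 :** Here $G(z)=\sum_jY_j(z-X_j)^{-2}$.

(a) After clearing denominators, the degenerate critical points are the common zeros in $\mathbb H$ of two real polynomials in $(x,h)$ of degree at most $6n$. If this set were infinite, it would contain an analytic arc avoiding the finitely many zeros of $G'$. Along the arc, $u=\operatorname{Im}G$ satisfies $u=\partial u/\partial x=0\ne\partial u/\partial h$, so the arc is horizontal. Then $G(x+ih)-G(x-ih)$ vanishes identically in $x$ for some $h>0$, which is impossible because it has poles.

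So the points are isolated. By Milnor (1964), a subset of $\mathbb R^2$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)$ components. Taking $D=6n$ gives (a).

(b) Apply Theorem 2.1 with $q_j=Y_j/\min_lY_l$. A distribution on $n$ points has entropy at most $\log n$, so $\mathcal E\le(\sum_jq_j)\log n$.

(c) Take the sample constructed for Theorem 3.1 with size $\lfloor c'n^2\rfloor$, where the absolute constant $c'>0$ is so small that there are at most $n$ distinct values. Use these values as design points and their multiplicities as responses. Add distant design points with response 1 until there are $n$ in all. The $cn^2$ traps persist, and Step 1 of the proof of Theorem 3.1 gives the result. □
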